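# Pooling Memory over Erdős-Rényi Networks: Square-Root Regret from One-Point Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

With one-point bandit feedback, distributed gradient descent stores one vector per node and has regret of order $T^{3/4}$. Centralized methods reach $\sqrt T$, but they maintain matrices and a record of the past. We show that a large enough network can obtain the second rate at the first cost. Consider $N$ nodes that communicate over Erdős-Rényi samples of a connected graph, with averaging gap $1-\rho$. The local losses are convex, bounded, Lipschitz and fixed in advance, and the decision set in $\mathbb R^d$ lies between two balls of fixed radii. We give an algorithm under which every node has expected system-wide regret
$$\tilde{\mathcal O}\Big(d^{3/2}\sqrt{NT}+N\sqrt{dT/(1-\rho)}\Big).$$
A node stores $\mathcal O(d+d^2/N)$ real numbers, and a message carries $\mathcal O(d)$. For $N\ge d$ these are the costs of distributed gradient descent, up to a constant factor. The nodes hold different columns of one matrix, which acts on homogeneous coordinates and changes only by rank-one updates and resets. On classical Erdős-Rényi graphs with link probability $p$, the bound is $\tilde{\mathcal O}\big(\sqrt{dNT(d^2+N+1/p)}\big)$.

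## 1 Introduction

In online convex optimization, a learner makes a sequence of decisions and competes with the best fixed decision. Under one-point bandit feedback it sees a single loss value per round. Gradient descent with a one-point estimator needs only the current decision and has regret $\mathcal O(T^{3/4})$ [2]. Kernel and Newton methods reach $\tilde{\mathcal O}(\sqrt T)$ by learning the shape of the region in which to explore [4, 8]. Describing that shape takes a $d\times d$ matrix.

The difference matters in a network of small devices. Lei, Yi, Hong, Chen and Shi [1] analyzed distributed gradient descent over Erdős-Rényi networks. With one-point feedback they obtained the exponent $3/4$ for convex losses and $2/3$ for strongly convex losses. They left open how to close the gap in the regret bounds, and how to bring kernel-based methods to networks.

We close the gap in $T$. When $N\ge d$, we do so without increasing the order of the memory, message length or arithmetic of any node. Consensus methods spend the network's memory on $N$ near-copies of one vector. We use that memory to hold one matrix.

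### 1.1 The Framework

Let $\mathcal G$ be a connected undirected graph on $\mathcal V=\{1,\dots,N\}$. In round $t$, each edge of $\mathcal G$ is present in $\mathrm G_t$ with probability $p$, independently across edges and rounds. Node $i$ plays $x_{i,t}$ in a convex set $\mathcal K\subset\mathbb R^d$ and observes only $f_{i,t}(x_{i,t})$. It then exchanges one message with each neighbor in $\mathrm G_t$. The regret of node $j$ is
$$\mathsf{Reg}(j,T)=\sum_{t=1}^T\sum_{i=1}^N f_{i,t}(x_{j,t})-\min_{x\in\mathcal K}\sum_{t=1}^T\sum_{i=1}^N f_{i,t}(x).\tag{1}$$
The point that is observed is also the point that is charged. This is stricter than the one-point model of [1], where a node may probe near its decision.

Averaging uses a symmetric stochastic matrix $A_t$. It is a fixed function of $\mathrm G_t$, and its off-diagonal entries vanish outside the edges of $\mathrm G_t$. Put
$$\Omega=\tfrac1N\mathbf 1\mathbf 1^T,\qquad \rho^2=\|\mathbb E[A_t^2]-\Omega\|.$$
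We assume $\rho<1$. The Laplacian weights of [1] satisfy this on every connected $\mathcal G$.

Nodes know their own index, $N$, $T$, $\rho$, $\mathcal K$ and the bounds on the losses. They use private randomness only. We count storage and arithmetic in real numbers. The set $\mathcal K$ is accessed through its gauge $\|x\|_{\mathcal K}=\inf\{\lambda>0:x\in\lambda\mathcal K\}$, in place of a projection.

### 1.2 Main Results

Assume that $\mathcal K$ lies between balls of radii $r$ and $R$ centered at the origin. Assume also that the losses are convex, bounded, Lipschitz and fixed in advance. The notation $\tilde{\mathcal O}$ hides logarithms and a factor that depends on these bounds, including $R/r$.

**Algorithm:** The network holds a $(d+1)\times(d+1)$ matrix, split by columns. Each step draws two candidate decisions from it and compares them by pooling one-point observations. Each node then adds a multiple of one common vector to each of its columns. No matrix is assembled, inverted or factorized, and no past step is stored.

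**Regret Bounds:** Every node has expected regret $\tilde{\mathcal O}\big(d^{3/2}\sqrt{NT}+N\sqrt{dT/(1-\rho)}\big)$ (Theorem 2). For fixed $d$, and $\rho$ bounded away from one, this is $\tilde{\mathcal O}(N\sqrt T)$. That order is optimal even with full information, by giving all nodes the same linear losses [21]. Table 1 compares the bounds when $\mathcal G$ is complete.

| Method | Feedback and losses | Regret, up to logarithms | Numbers per node | Numbers per message |
|---|---|---|---|---|
| [1] | one-point, convex | $p^{-1/2}d^{1/2}N^{5/4}T^{3/4}$ | $\mathcal O(d)$ | $\mathcal O(d)$ |
| [1] | one-point, strongly convex | $p^{-1/3}d^{2/3}N^{7/6}T^{2/3}$ | $\mathcal O(d)$ | $\mathcal O(d)$ |
| [1] | two-point, convex | $p^{-1}dN^{3/2}\sqrt T$ | $\mathcal O(d)$ | $\mathcal O(d)$ |
| Theorem 3 | one-point, convex | $\sqrt{dNT(d^2+N+1/p)}$ | $\mathcal O(d+d^2/N)$ | $\mathcal O(d)$ |

Table 1: Regret and resources over classical Erdős-Rényi graphs.

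Part of the gain in $N$ and $p$ comes from known devices, namely blocking and degree-dependent weights. Our contribution is the rate $\sqrt T$ at these costs.

### 1.3 Related Work

The centralized exponents $3/4$ and $2/3$ come from [2] and [3]. Bubeck, Lee and Eldan [4] obtained $\mathrm{poly}(d)\sqrt T$ regret, up to logarithms, in polynomial time. Lattimore [6] proved a nonconstructive bound $\tilde{\mathcal O}(d^{2.5}\sqrt T)$. Lattimore and György [7] obtained $\tilde{\mathcal O}(d^{1.5}\sqrt T)$ for a fixed unconstrained Lipschitz loss. Rajaraman and Han [10] proved a lower bound $\Omega(d^{4/3}\sqrt T)$ for large $T$. See [11] for recent centralized work on general convex bodies.

The closest algorithm to ours is that of Fokkema, van der Hoeven, Lattimore and Mayo [8], with adversarial regret $\tilde{\mathcal O}(d^{3.5}\sqrt T)$. It needs no Lipschitz assumption and handles every convex body. However, it factorizes matrices, maintains a focus region made of up to $T$ ellipsoids, and solves an optimization problem to decide when to restart. These steps do not fit in $\mathcal O(d)$ numbers per node.

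On networks, Wan et al. [12] obtained nearly optimal full-information regret by gossiping in blocks. Achddou et al. [13] extended the model of [1] to randomly available agents. For general convex losses with one-point feedback, the recent bound of Zhou et al. [14] is still $\mathcal O(NT^{3/4})$. Qiu et al. [15] obtain $\sqrt T$ for finitely many arms and for linear losses. Blanchard [20] shows that limited memory is a real obstacle in the related feasibility problem. We know of no earlier $\sqrt T$ bound for adversarial convex losses and one-point feedback with $\mathcal O(d)$ numbers per node.

Several of our ingredients are borrowed.

- Gaussian exploration that shrinks along an estimated Hessian, paid for by a log-determinant, follows [7, 8].
- Restarting when the regret has become negative is from [5, 4].
- Our extension of the losses is a homogeneous form of the one in [8], which builds on [9].
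- Multiplicative updates of a square root of the covariance appear in natural evolution strategies [17]. Evolution strategies have been run experimentally on Erdős-Rényi graphs [18].
- Rank-one rescaling of a cone is familiar from linear programming [19].
- Interleaving copies of a learner to absorb delay is from [16].

The main technical step is a potential in homogeneous coordinates that controls near and far comparators together. It makes a focus region unnecessary, and it reduces the restart test to reading one matrix entry.

## 2 Learning from Comparisons

This section describes the recursion that the network will carry out. Put $D=d+1$, and write $z\in\mathbb R^D$ as $(z_0,\bar z)$, with basis $e_0,\dots,e_d$. A decision $x$ corresponds to the ray through $(1,x)$. A function is *sublinear* if it is convex and positively homogeneous. Norms are Euclidean or operator norms.

The inputs are a number of steps $K$, a noise level $\sigma\ge0$ and an integer $n\ge c_0DK$. Here $c_0$ is a sufficiently large absolute integer. Set
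$$\ell=c_0\ln n,\quad \beta=\frac1{\sqrt\ell},\quad \delta=\frac1{D\ell^2},\quad s=\frac1{\ell\sqrt{DK}},\quad \eta=\frac{s\beta\delta}{\delta+\sigma}.\tag{2}$$
In Algorithm 1, $F_k:\mathbb R^D\to\mathbb R$ is the loss, $\nu_k$ is observation noise and $E_k$ is a numerical error.

---

**Algorithm 1** Rank-one learning in homogeneous coordinates

Initialize $W_1=I$. For $k=1,\dots,K$:

1. Set $Z_k=W_k$ if $[W_k]_{00}\ge1/2$, and otherwise *reset* $Z_k=I$. Put $m_k=[Z_k]_{00}$.
2. Draw independent $\xi,\xi'\sim\mathcal N(0,I_d)$. Form the candidates $z=Z_k(1,\delta\xi)$ and $z'=Z_k(1,\delta\xi')$.
3. Receive $Y_k=\Delta_k+\nu_k$, where $\Delta_k=\big(z_0'F_k(z)-z_0F_k(z')\big)/m_k$.
4. With $u=(-1,\beta\xi)$, $v=(1,\beta\xi)$ and $\epsilon=sY_k/(\delta+\sigma)$, set
$$W_{k+1}=Z_k-\epsilon\,(Z_ku)v^T+E_k.\tag{3}$$

---

Let $\mathbb E_k$ denote expectation given the history before the draws of step $k$. The loss charged at step $k$ is
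$$\mu_k=\mathbb E_k[F_k(z)]/m_k .$$
Two definitions are needed for the analysis only.

- Step $k$ is *regular* if $\max\{\|\xi\|^2,\|\xi'\|^2\}\le d\ell$ and $|Y_k|\le\ell(\delta+\sigma)$.
- Index $k$ is *live* if all earlier steps are regular, and $\|W_i\|\le1.01$ and $\|W_i^{-1}\|\le n^3$ for all $i\le k$.

**Assumption 1.** *The $F_k$ are fixed, sublinear and 1-Lipschitz. At each live $k$, conditionally on the history and on $\xi,\xi'$, we have $\mathbb E[e^{\lambda\nu_k}]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. If the step is also regular, then $\|E_k\|\le n^{-5}$.*

**Theorem 1** (Regret of the recursion). *Let Assumption 1 hold and let $K\ge D\ell^2$. Then $K+1$ is live with probability at least $1-1/n$. For every $x$ with $\|x\|\le1/3$,*
$$\mathbb E\sum_{k\le K,\ k\text{ live}}\big(\mu_k-F_k(1,x)\big)\le\frac2\eta=2\ell^{3/2}\sqrt{DK}\,\big(1+\sigma D\ell^2\big).$$

The proof follows the coordinates $\alpha=Z_k^{-1}(1,x)$ of the comparator through the potential $w\|\alpha\|-\alpha_0$. The weight $w\approx2$ contains a small multiple of $\ln|\det Z_k|$.

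The mean of the update (3) has a skew part and a symmetric part. The skew part rotates $\alpha$ and accounts exactly for the linear part of the loss. The symmetric part contracts $Z_k$ where the loss is curved. This increases $\|\alpha\|$, but Lemma 1 shows that the comparator's own loss pays for the increase. The decrease of the determinant pays for exploration. Finally, when the corner entry falls below $1/2$, a reset lowers the potential of every comparator.

## 3 One-point Bandit Feedback over the Network

Let $\mathcal B$ be the unit ball. We use the conditions of [1].

**Assumption 2.** *The set $\mathcal K$ is closed and convex, and $r\mathcal B\subseteq\mathcal K\subseteq R\mathcal B$.*

**Assumption 3.** *The losses $f_{i,t}:\mathcal K\to[-C,C]$ are convex, $L_f$-Lipschitz and fixed in advance.*

Put $M=C+L_fR$ and $\Lambda=7MR/r$. In the algorithm and its analysis, we rescale space so that $R=1/3$ and the losses so that $\Lambda=1$.

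**Extending the losses.** For $z\in\mathbb R^D$ and a loss $f$, define
$$\pi(z)=\max\{z_0,\|\bar z\|_{\mathcal K}\},\qquad x(z)=\frac{\bar z}{\pi(z)},\qquad F(z)=\pi(z)f(x(z))+M\big(\pi(z)-z_0\big),\tag{4}$$
with $x(z)=0$ if $\pi(z)=0$. The point $x(z)$ lies in $\mathcal K$, and playing it reveals $F(z)$. Write $F_{i,t}$ for the extension of $f_{i,t}$.

**Parameters.** Use (2) with
$$n=c_0DNT,\qquad \tau=\Big\lceil\frac{\ell}{1-\rho}\Big\rceil,\qquad K=\Big\lfloor\frac{T/\tau-3}{4}\Big\rfloor,\qquad \sigma=\frac{10}{\sqrt{N\tau}}.$$

**Summation.** The routine SUM takes $\tau$ rounds and acts on each coordinate separately. Node $i$ clips its input to $[-n,n]$ and rounds it to the nearest multiple of $n^{-8}$, obtaining $b_i$. In each round it updates $b_i\leftarrow\sum_j[A_t]_{ij}b_j$. At the end it outputs $Nb_i$, rounded to the nearest multiple of $n^{-8}$.

---

**Algorithm 2** Distributed algorithm with pooled memory (one copy)

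Column $l\in\{0,\dots,d\}$ of the matrix $Z$ is stored only at node $1+(l\bmod N)$, and starts as $e_l$. For $k=1,\dots,K$, perform four stages of $\tau$ rounds each.

1. *Reset.* The owner of column 0 inputs 1 to SUM if $Z_{00}<1/2$. All other inputs are 0. A node whose output is 1 resets each of its columns $l$ to $e_l$.

2. *Sample.* The owner of column $l\ge1$ draws independent $\xi_l,\xi_l'\sim\mathcal N(0,1)$. By SUM, the nodes compute approximations $\hat c,\hat y,\hat y'$ of
$$Ze_0,\qquad \sum_{l\ge1}\xi_lZe_l,\qquad \sum_{l\ge1}\xi_l'Ze_l .$$
Each node sets $\hat z=\hat c+\delta\hat y$, $\hat z'=\hat c+\delta\hat y'$ and $\hat m=\max\{\hat c_0,1/2\}$. It lets $q$ be $\frac12+\frac{\hat z_0-\hat z_0'}{2\hat m}$, clipped to $[\frac14,\frac34]$.

3. *Play.* In each round $t$, node $i$ independently plays $x(\hat z)$ with probability $q$ and $x(\hat z')$ otherwise. In these two cases it computes, respectively,
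$$Y_{i,t}=\frac{\hat z_0'F_{i,t}(\hat z)}{q\hat m}\qquad\text{or}\qquad Y_{i,t}=-\frac{\hat z_0F_{i,t}(\hat z')}{(1-q)\hat m}.$$
It keeps only the running sum over the stage.

4. *Update.* By SUM, the nodes compute an approximation $\hat Y$ of $\frac1{N\tau}\sum_{i,t}Y_{i,t}$. With $v_0=1$ and $v_l=\beta\xi_l$ for $l\ge1$, the owner of column $l$ sets
$$Ze_l\leftarrow Ze_l-\frac{s\hat Y}{\delta+\sigma}\,v_l\,(\beta\hat y-\hat c).$$

---

Time is cut into blocks of $\tau$ rounds. Four independent copies of Algorithm 2 start in blocks 1, 2, 3 and 4. In each of blocks $3,\dots,4K+2$, exactly one copy is in its playing stage. In the remaining rounds, at most $7\tau$ of them, the nodes play $0$. If $K<D\ell^2$, they play $0$ throughout.

**Theorem 2** (Convex losses with one-point bandit feedback). *Let Assumptions 2 and 3 hold and let $\rho<1$. For all $N,d,T\ge1$ and each $j\in\mathcal V$, in the original units,*
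$$\mathbb E[\mathsf{Reg}(j,T)]\le c\,(C+L_fR)\frac Rr\left(d^{3/2}\sqrt{NT}\,\ln^{7/2}(2dNT)+N\sqrt{\frac{dT}{1-\rho}}\,\ln^2(2dNT)\right),$$
*where $c$ is an absolute constant. A node stores $\mathcal O(d+d^2/N)$ numbers, and a message contains $\mathcal O(d)$. In one round, a node performs $\mathcal O(d+d^2/N)$ operations, $\mathcal O(d)$ more per active link, and at most two gauge evaluations.*

The first term comes from the noise of one-point feedback. It does not involve the graph, and after division by $N$ it decreases as $N^{-1/2}$. The second term comes from comparing only one pair of candidates per block. The theorem also covers strongly convex losses, for which it lowers the exponent $2/3$ of [1] to $1/2$.

## 4 Classical Erdős-Rényi Graphs

Let $\mathcal G$ be complete, and let $\deg_t(i)$ be the degree of $i$ in $\mathrm G_t$. We use a lazy form of the local-degree weights of [23]:
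$$[A_t]_{ij}=\frac1{2\max\{\deg_t(i),\deg_t(j)\}}\quad\text{for each edge }\{i,j\}\text{ of }\mathrm G_t.\tag{5}$$
The diagonal makes the rows sum to one. Nodes attach their current degree to their messages.

**Theorem 3** (Dependence on the link probability). *Let Assumptions 2 and 3 hold, with $N\ge2$ and $0<p\le1$. The weights (5) satisfy $1-\rho\ge\min\{1,Np\}/16$. Hence, with the resources of Theorem 2, each node $j$ has*
$$\mathbb E[\mathsf{Reg}(j,T)]=\tilde{\mathcal O}\Big(\sqrt{dNT\,\big(d^2+N+1/p\big)}\Big).$$

For $N\ge d$ and $p=1/N$, a node stores $\mathcal O(d)$ numbers and sends less than one message per round on average. Its regret is $\tilde{\mathcal O}(dN\sqrt T)$, which has the same dependence on $d$ and $T$ as the two-point bound of [1].

The bound stops improving once $p\ge1/(d^2+N)$. For example, take $N=d$ and $p=d^{-2}$. A node then sends $\mathcal O(1)$ numbers per round on average, and the guarantee has the same order as at $p=1$.

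## 5 Conclusions

A network of at least $d$ nodes can attain $\tilde{\mathcal O}(\sqrt T)$ regret from one-point feedback at the per-node cost of gradient descent. This settles the gap in $T$ left in [1], under that paper's conditions on the losses and the decision set. The guarantee is in expectation, for losses fixed in advance and a known horizon. We have not shown that the dependence on $d$, $p$ or $R/r$, or the storage term $d^2/N$, is optimal. It would also be useful to handle losses that react to the candidates within a block, and nodes that leave with their columns.

# Supplementary Material

## A Proofs of Section 2

In the proofs, constants in $\mathcal O(\cdot)$ are absolute and do not depend on $c_0$. A quantity is *negligible* if its size is at most $n^{\mathcal O(1)}e^{-c'\ell}$ for an absolute $c'>0$. Since $c_0$ is large, each negligible quantity below is at most $n^{-5}$.

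From (2) and $D\ell^2\le K\le n$ we have
$$Ds^2=\frac1{\ell^2K}\ge n^{-2},\qquad s\ell D\le\frac1\ell,\qquad s\le\delta,\qquad \eta\le1.\tag{A.1}$$

We use Gaussian integration by parts and two standard inequalities.

*Gaussian concentration.* An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$. In particular, $\mathbb P(\|\xi\|^2>d\ell)$ is negligible.

*Matrix Freedman inequality* [22]. Let $X_k$ be symmetric $D\times D$ martingale differences with $\|X_k\|\le b$ and $\|\sum_k\mathbb E_kX_k^2\|\le\omega$ almost surely. Then
$$\mathbb P\Big(\max_k\Big\|\sum_{i\le k}X_i\Big\|\ge t\Big)\le2D\exp\Big(-\frac{t^2/2}{\omega+bt/3}\Big).$$

### A.1 Preliminary Lemmas

The first lemma turns Gaussian averages near one ray into a lower bound that holds on the whole space.

**Lemma 1.** *Let $\Phi:\mathbb R^D\to\mathbb R$ be sublinear and 5-Lipschitz. For $\xi\sim\mathcal N(0,I_d)$, put*
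$$\varphi(\xi)=\Phi(1,\delta\xi),\qquad g=\delta^{-1}\mathbb E[\varphi(\xi)\xi],\qquad H=\delta^{-1}\mathbb E[\varphi(\xi)(\xi\xi^T-I)].$$
*Then $H\succeq0$, and for every $\alpha\ne0$,*
$$\Phi(\alpha)\ge\alpha_0\,\mathbb E\varphi+\langle g,\bar\alpha\rangle+3\beta\,\frac{\bar\alpha^TH\bar\alpha}{\|\alpha\|}-\big(2\delta\operatorname{tr}H+n^{-5}\big)\|\alpha\|.\tag{A.2}$$

**Proof.** By homogeneity, take $\|\alpha\|=1$.

We may assume that $\varphi$ is smooth with bounded first and second derivatives, and that $\Phi$ is 6-Lipschitz. To see this, replace $\Phi(\alpha)$ by $\mathbb E\,\Phi(\alpha_0,\bar\alpha+\alpha_0\zeta)$, where $\zeta$ has a smooth density supported in a small ball. This preserves sublinearity, and all terms of (A.2) converge as the ball shrinks.

Let $Q(\xi)=\nabla^2\varphi(\xi)/\delta\succeq0$. Integration by parts gives $g=\mathbb E\nabla\varphi/\delta$ and $H=\mathbb EQ\succeq0$. Define
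$$\psi(\xi)=\langle\nabla\Phi(1,\delta\xi),\alpha\rangle=\alpha_0\big(\varphi(\xi)-\langle\xi,\nabla\varphi(\xi)\rangle\big)+\delta^{-1}\langle\nabla\varphi(\xi),\bar\alpha\rangle .$$
Sublinearity gives $0\le\Phi(\alpha)-\psi(\xi)\le12$. Direct computation gives
$$\mathbb E\psi=\alpha_0(\mathbb E\varphi-\delta\operatorname{tr}H)+\langle g,\bar\alpha\rangle,\qquad \nabla\psi=Q(\bar\alpha-\delta\alpha_0\xi).$$

Multiply $\Phi(\alpha)-\psi(\xi)$ by the weight $1+6\beta\langle\bar\alpha,\xi\rangle$ and take expectations. The weight has mean one. Its negative part has negligible mean, because $\beta^2=1/\ell$. Therefore, up to a negligible error,
$$\Phi(\alpha)\ge\mathbb E\psi+6\beta\,\mathbb E\langle\bar\alpha,\nabla\psi\rangle\ge\mathbb E\psi+3\beta\,\bar\alpha^TH\bar\alpha-3\beta\delta^2\,\mathbb E[\xi^TQ\xi].\tag{A.3}$$
The last step uses $2\delta\alpha_0\,\bar\alpha^TQ\xi\le\bar\alpha^TQ\bar\alpha+\delta^2\xi^TQ\xi$.

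It remains to bound $\mathbb E[\xi^TQ\xi]$. Let $\omega(\xi)=\langle\xi,\nabla\varphi(\xi)\rangle/\delta$. Then $\mathbb E\omega=\operatorname{tr}H$ and $\langle\xi,\nabla\omega\rangle=\omega+\xi^TQ\xi$. Integration by parts yields
$$\mathbb E[\xi^TQ\xi]=\mathbb E\big[\omega(\xi)(\|\xi\|^2-d-1)\big].$$
Here $\omega$ may be replaced by its even part
$$\frac{\langle\xi,\nabla\varphi(\xi)-\nabla\varphi(-\xi)\rangle}{2\delta},$$
which lies in $[0,6\|\xi\|]$ by convexity. Splitting at $\|\xi\|^2=d\ell$ shows that $\mathbb E[\xi^TQ\xi]\le d\ell\operatorname{tr}H$, up to a negligible error. Since $3\beta\delta d\ell\le1$ and $|\alpha_0|\le1$, (A.3) implies (A.2). $\square$

For the next two lemmas, fix a live $k\le K$ and omit it from $Z,m,F,\mu,\Delta,Y,\nu$. We have $\|Z\|\le1.01$, $\|Z^{-1}\|\le n^3$ and $m\ge1/2$. In particular $|\mu|\le3$. The function
$$\Phi(\alpha)=F(Z\alpha)-\mu\,(Z\alpha)_0$$
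is sublinear and 5-Lipschitz. Let $\varphi,g,H$ be as in Lemma 1 for this $\Phi$. Since $\mathbb E_kz_0=m$, we have $\mathbb E_k\varphi=0$.

If step $k$ is regular, put $\tilde\epsilon=\epsilon$ and $\widetilde W_{k+1}=W_{k+1}$. Otherwise put $\tilde\epsilon=0$ and $\widetilde W_{k+1}=Z$. In both cases,
$$\widetilde W_{k+1}=Z(I-\tilde\epsilon uv^T)+\tilde E,\qquad\|\tilde E\|\le n^{-5},\qquad|\tilde\epsilon|D\le1/\ell .\tag{A.4}$$
Moreover, $\|u\|^2=\|v\|^2\le D$ whenever $\tilde\epsilon\ne0$. Hence $\|\widetilde W_{k+1}\|\le2$ and $\|\widetilde W_{k+1}^{-1}\|\le2n^3$.

**Lemma 2.** *The conditional probability that step $k$ is irregular is negligible. For every $y\in\mathbb R^D$ determined by the history,*
$$\mathbb E_k\big[\tilde\epsilon^2\big(\|y\|^2+\langle u,y\rangle^2+\langle v,y\rangle^2\big)\big]=\mathcal O(s^2)\|y\|^2.\tag{A.5}$$
*Furthermore, up to a matrix of negligible norm,*
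$$\mathbb E_k[\tilde\epsilon\,uv^T]=\eta\,\Gamma,\qquad\Gamma=\begin{pmatrix}0&-g^T\\ g&\beta H\end{pmatrix}.\tag{A.6}$$

**Proof.** Write $F(z)=m\mu+a$ and $z_0=m+b$, and define $a',b'$ from $z'$ in the same way. These four variables are centered $2\delta$-Lipschitz functions of Gaussian vectors, and
$$\Delta=a-a'+\mu(b'-b)+(ab'-a'b)/m .$$
Gaussian concentration gives $\mathbb E_k\Delta^4=\mathcal O(\delta^4)$. It also gives $|\Delta|=\mathcal O(\sqrt\ell\,\delta)\le\ell\delta$ outside an event of negligible probability. By Assumption 1, $|\nu|\le\ell\sigma$ outside such an event. This proves the first claim.

The fourth moments of $\langle u,y\rangle$ and $\langle v,y\rangle$ are $\mathcal O(\|y\|^4)$. Given $\xi,\xi'$, the noise has mean zero and variance at most $\sigma^2$. The Cauchy–Schwarz inequality now gives (A.5), even with $\epsilon$ in place of $\tilde\epsilon$.

Averaging over $\xi'$ and $\nu$ gives $\mathbb E_k[Y\mid\xi]=F(z)-\mu z_0=\varphi(\xi)$. Since $\mathbb E_k\varphi=0$,
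$$\mathbb E_k[\epsilon\,uv^T]=\frac s{\delta+\sigma}\,\mathbb E_k\left[\varphi(\xi)\begin{pmatrix}-1&-\beta\xi^T\\ \beta\xi&\beta^2\xi\xi^T\end{pmatrix}\right]=\eta\,\Gamma .$$
By Hölder's inequality, the irregular event contributes a matrix of negligible norm to this expectation. $\square$

Fix $x$ with $\|x\|\le1/3$. For an invertible matrix $W$ and $1\le k\le K+1$, define
$$\alpha(W)=W^{-1}(1,x),\qquad w_k(W)=2+\frac{\ln|\det W|}{D\ell}-\frac{k-1}{100K},$$
$$V_k(W)=w_k(W)\|\alpha(W)\|-\alpha_0(W).$$
If $\|W\|\le2$ and $\|W^{-1}\|\le2n^3$, then $|\ln|\det W||\le D\ln(2n^3)\le D\ell/100$. For such $W$,
$$1.98\le w_k(W)\le2.01,\qquad V_k(W)\ge0.98\,\|\alpha(W)\|.\tag{A.7}$$

**Lemma 3.** *At a live $k\le K$,*
$$\mathbb E_k\,V_{k+1}(\widetilde W_{k+1})\le V_k(Z_k)+\eta\big(F_k(1,x)-\mu_k\big).$$

**Proof.** Write $\alpha=\alpha(Z)$, $w=w_k(Z)$, $Z^+=Z(I-\tilde\epsilon uv^T)$ and $\chi=\tilde\epsilon\langle u,v\rangle$. By (A.4), $|\chi|\le|\tilde\epsilon|D\le1/\ell$. The formulas for a rank-one update give
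$$\det Z^+=(1-\chi)\det Z,\qquad\alpha(Z^+)=\alpha+h,\qquad h=\frac{\tilde\epsilon\langle v,\alpha\rangle}{1-\chi}\,u .$$
We use $\ln(1-\chi)\le-\chi$ and
$$\|\alpha+h\|\le\|\alpha\|+\frac{\langle\alpha,h\rangle}{\|\alpha\|}+\frac{\|h\|^2}{2\|\alpha\|}.$$
With $\theta=w\alpha/\|\alpha\|-e_0$, these give
$$V_k(Z^+)-V_k(Z)\le\langle\theta,h\rangle-\frac{\chi\|\alpha\|}{D\ell}+\frac{w\|h\|^2}{2\|\alpha\|}+\frac{|\chi|\,\|h\|}{D\ell}.$$
The right side equals
$$\tilde\epsilon\langle\theta,u\rangle\langle v,\alpha\rangle-\frac{\chi\|\alpha\|}{D\ell}+\mathcal O\Big(D\tilde\epsilon^2\Big[|\langle\theta,u\rangle\langle v,\alpha\rangle|+\frac{\langle v,\alpha\rangle^2}{\|\alpha\|}+\|\alpha\|\Big]\Big).$$
Since $\|\theta\|\le4$, (A.5) bounds the mean of the remainder by $\mathcal O(Ds^2)\|\alpha\|$.

By (A.6), the first two terms have the following mean, up to a negligible multiple of $\|\alpha\|$:
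$$\eta\Big(\langle\theta,\Gamma\alpha\rangle-\frac{\operatorname{tr}\Gamma}{D\ell}\|\alpha\|\Big)=\eta\Big(\langle g,\bar\alpha\rangle+w\beta\frac{\bar\alpha^TH\bar\alpha}{\|\alpha\|}-\frac{\beta\operatorname{tr}H}{D\ell}\|\alpha\|\Big).$$
We have $w\le3$, $\beta/(D\ell)\ge2\delta$ and $\mathbb E_k\varphi=0$. Lemma 1 therefore bounds this expression by $\eta\Phi(\alpha)+n^{-5}\|\alpha\|$. Also $\Phi(\alpha)=F(1,x)-\mu$.

Next, $\widetilde W_{k+1}=Z^+(I+P)$ with $\|P\|\le2n^{-2}$. Passing from $Z^+$ to $\widetilde W_{k+1}$ thus changes $V_k$ by $\mathcal O(n^{-2})\|\alpha\|$. By (A.1), all the errors together are $\mathcal O\big(\|\alpha\|/(\ell^2K)\big)$.

Finally, passing from $V_k$ to $V_{k+1}$ subtracts
$$\frac{\|\alpha(\widetilde W_{k+1})\|}{100K}\ge\frac{\|\alpha\|}{200K}.$$
This absorbs the errors, because $\ell$ is large. $\square$

**Lemma 4.** *We have $V_k(I)\le1.2$ for all $k$, and $V_k(Z_k)\le V_k(W_k)$ at every live $k\le K$.*

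**Proof.** First, $V_k(I)\le2\sqrt{10/9}-1<1.2$.

For the second claim, only a reset needs checking. Let $\zeta$ be row 0 of $W_k$ and let $\alpha=\alpha(W_k)$. Then $\langle\zeta,\alpha\rangle=1$, $\|\zeta\|\le1.01$ and $\zeta_0<1/2$. Hence
$$\|e_0+1.2\,\zeta\|^2\le1+1.2+1.44\cdot1.01^2<1.98^2 .$$
By (A.7),
$$w_k(W_k)\|\alpha\|\ge\langle e_0+1.2\,\zeta,\alpha\rangle=\alpha_0+1.2 .$$
So $V_k(W_k)\ge1.2\ge V_k(I)$. $\square$

### A.2 Proof of Theorem 1

Let $k^*$ be the last live index in $\{1,\dots,K\}$, and put $W^*=\widetilde W_{k^*+1}$. Whether $k$ is live is determined by the history, and $\widetilde W_{k+1}=W_{k+1}$ for $k<k^*$. Summing Lemma 3 over live indices and using Lemma 4 gives
$$\mathbb E\,V_{k^*+1}(W^*)+\eta\,\mathbb E\sum_{k\le k^*}\big(\mu_k-F_k(1,x)\big)\le1.2 .\tag{A.8}$$
The first term is nonnegative by (A.7). This proves the regret bound.

If $K+1$ is not live, then step $k^*$ is irregular, or $\|(W^*)^{-1}\|>n^3$, or $\|W^*\|>1.01$. The first event has negligible probability, by Lemma 2 and a union bound. We treat the other two in turn.

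*The inverse.* Each summand in (A.8) has absolute value at most 5. So (A.7) gives $\mathbb E\|(W^*)^{-1}(1,x)\|=\mathcal O(K)$ for every $\|x\|\le1/3$. Apply this to $x=0$ and to one third of each basis vector of $\mathbb R^d$. By linearity, each column of $(W^*)^{-1}$ has expected norm $\mathcal O(K)$. Markov's inequality then gives
$$\mathbb P\big(\|(W^*)^{-1}\|>n^3\big)=\mathcal O(DK/n^3)=\mathcal O(n^{-2}).$$

*The norm.* Put $X_k=\widetilde W_{k+1}\widetilde W_{k+1}^T-Z_kZ_k^T$ at live $k$, and $X_k=0$ otherwise. By (A.4), at live $k$,
$$X_k=-\tilde\epsilon\,Z(uv^T+vu^T)Z^T+\tilde\epsilon^2\|v\|^2Zuu^TZ^T+\mathcal O(n^{-5}).$$
Thus $\|X_k\|=\mathcal O(1/\ell)$. Since $\Gamma+\Gamma^T\succeq0$, Lemma 2 gives $\mathbb E_kX_k\preceq\mathcal O(Ds^2)I$. For a unit vector $y$,
$$\|X_ky\|=\mathcal O\Big(|\tilde\epsilon|\sqrt D\,\big(|\langle u,Z^Ty\rangle|+|\langle v,Z^Ty\rangle|\big)+n^{-5}\Big).$$
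So (A.5) gives $\|\mathbb E_kX_k^2\|=\mathcal O(Ds^2)$.

Recall that $KDs^2=\ell^{-2}$. Apply the matrix Freedman inequality to $X_k-\mathbb E_kX_k$, with $b=\mathcal O(1/\ell)$ and $\omega=\mathcal O(\ell^{-2})$. Outside an event of negligible probability, all partial sums have norm at most $1/200$.

Let $k_0\le k^*$ be the last reset, or $k_0=1$ if there was none. A sum starting at $k_0$ is a difference of two partial sums. Hence, outside that event,
$$W^*(W^*)^T=I+\sum_{k=k_0}^{k^*}X_k\preceq\big(1.01+\mathcal O(\ell^{-2})\big)I\preceq1.01^2\,I .$$

The three events have total probability at most $1/n$. $\square$

## B Proofs of Section 3

We work in the normalized units. There $M\le1/7$ and $M/r=3/7$, so one round contributes at most $N$ to the regret in absolute value.

**Lemma 5.** *Let $f$ satisfy Assumption 3, and let $F$ be its extension (4).*

*(i) $F$ is sublinear and 1-Lipschitz, and $F(1,x)=f(x)$ for $x\in\mathcal K$.*

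*(ii) $z_0f(x(z))\le F(z)$ for all $z$.*

*(iii) If $\hat z_0\ge1/4$, then $|f(x(\hat z))-f(x(z))|\le8\|\hat z-z\|$.*

**Proof.** (i) The perspective $P(\lambda,\bar z)=\lambda f(\bar z/\lambda)$, with $P(0,0)=0$, is convex on the cone $\lambda\ge\|\bar z\|_{\mathcal K}$. For $\lambda'>\lambda\ge\|\bar z\|_{\mathcal K}$,
$$|P(\lambda',\bar z)-P(\lambda,\bar z)|\le(\lambda'-\lambda)\big(C+L_f\|\bar z/\lambda'\|\big)\le M(\lambda'-\lambda).$$
Consequently
$$F(z)=\min_{\lambda\ge\pi(z)}\big\{P(\lambda,\bar z)+M(\lambda-z_0)\big\}.$$
This is a partial minimum of a convex function over a convex set, so $F$ is convex. It is positively homogeneous by (4). Since $\pi(z)\le\|z\|/r$, we have $|F(z)|\le(2M/r+M)\|z\|\le\|z\|$. A sublinear function with this bound is 1-Lipschitz. For $x\in\mathcal K$ we have $\pi(1,x)=1$, so $F(1,x)=f(x)$.

(ii) The difference of the two sides is $(\pi(z)-z_0)(f(x(z))+M)\ge0$.

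(iii) Subtract the identity $\pi(z)\big(f(x(z))+M\big)=F(z)+Mz_0$ at the two points. Since $\pi$ is $(1/r)$-Lipschitz,
$$\pi(\hat z)\,|f(x(\hat z))-f(x(z))|\le(1+M+2M/r)\|\hat z-z\|\le2\|\hat z-z\| .$$
Finally, $\pi(\hat z)\ge1/4$. $\square$

**Lemma 6.** *With probability at least $1-1/n$, every call of SUM gives every node the exact sum of the clipped and rounded inputs.*

**Proof.** Consider one coordinate of one call. Its rounded inputs $b\in[-n,n]^N$ are independent of the links used during the call. Number the rounds of the call $1,\dots,\tau$.

We have $A_\tau\cdots A_1-\Omega=(A_\tau-\Omega)\cdots(A_1-\Omega)$ and $\|\mathbb E(A_t-\Omega)^2\|=\rho^2$. Conditioning successively, as in [1, Lemma 2], gives
$$\mathbb E\|(A_\tau\cdots A_1-\Omega)b\|^2\le\rho^{2\tau}Nn^2\le e^{-2\ell}Nn^2 .$$
The sum of the $b_i$ is a multiple of $n^{-8}$. All outputs therefore equal it unless the norm above is at least $n^{-8}/(2N)$. By Markov's inequality, this has negligible probability. A union bound over the $\mathcal O(DT)$ coordinates of all calls completes the proof. $\square$

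*Proof of Theorem 2.* In each copy, a node keeps at most $\lceil D/N\rceil$ columns, two Gaussian numbers per column, and $\mathcal O(D)$ working numbers. Incoming messages can be added as they arrive. This gives the resource bounds.

If $K<D\ell^2$, then $T\le11D\ell^2\tau$. The regret is then at most $NT=\mathcal O(N\ell\sqrt{D\tau T})$, which is within the claimed bound. So assume $K\ge D\ell^2$.

By Lemma 6, we may analyze the run in which every call of SUM returns the exact sum of its clipped and rounded inputs. This changes the expected regret by at most $2NT/n\le1$.

Fix one copy. Let $\bar f_k$ be the average of the $N\tau$ losses in its $k$-th playing stage, and let $F_k$ be the extension of $\bar f_k$. By (4), $F_k$ is also the average of the corresponding $F_{i,t}$. By Lemma 5, it is a fixed 1-Lipschitz sublinear function.

*Step 1: the copy runs Algorithm 1.* Let $W_k$ and $Z_k$ be the stored matrix before and after the reset stage. Suppose that $k$ is live and $\max\{\|\xi\|^2,\|\xi'\|^2\}\le d\ell$. Then no input of the sampling stage is clipped. The quantities $\hat z,\hat z',\hat m$ and $\beta\hat y-\hat c$ are within $\mathcal O(n^{-7})$ of $z,z',m_k$ and $Z_ku$, respectively.

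Since $\delta\sqrt{d\ell}\le\ell^{-3/2}$, both $\hat z$ and $\hat z'$ have norm at most $1.1$ and zeroth coordinate at least $1/4$. For the same reason, $q$ is not clipped.

Given the history and $\xi,\xi'$, the $N\tau$ variables $Y_{i,t}$ are independent and lie in $[-10,10]$. Their average has conditional mean
$$\frac{\hat z_0'F_k(\hat z)-\hat z_0F_k(\hat z')}{\hat m}=\Delta_k+\mathcal O(n^{-7}).$$
Let $\nu_k$ be the average minus this mean. By Hoeffding's lemma, $\nu_k$ satisfies Assumption 1 with $\sigma=10/\sqrt{N\tau}$. Also $\hat Y=\Delta_k+\nu_k+\mathcal O(n^{-7})$.

In all other cases, set $\nu_k=0$. In every case, define $E_k$ so that (3) holds. At a live regular step, $s\le\delta$ and $\|u\|,\|v\|\le\sqrt D$ give
$$\|E_k\|=\mathcal O(Dn^{-7})\le n^{-5}.$$
Thus Assumption 1 holds, and Theorem 1 applies.

*Step 2: the loss of node $j$.* In the case considered in Step 1, and given $\xi,\xi'$, the expected system-wide loss of node $j$ during the stage is
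$$N\tau\big[q\,\bar f_k(x(\hat z))+(1-q)\,\bar f_k(x(\hat z'))\big].$$
By Lemma 5(iii), the bracket is within $\mathcal O(n^{-7})$ of
$$J=q^\circ\bar f_k(x(z))+(1-q^\circ)\bar f_k(x(z')),\qquad q^\circ=\frac12+\frac{z_0-z_0'}{2m_k}.$$
The event that $\xi$ or $\xi'$ is too long contributes negligibly to $\mathbb E_kJ$, and to the expected loss divided by $N\tau$.

We have $\mathbb E_k[q^\circ\mid\xi]=z_0/(2m_k)$ and $\mathbb E_k[1-q^\circ\mid\xi']=z_0'/(2m_k)$. Lemma 5(ii) therefore gives
$$\mathbb E_kJ=\frac{\mathbb E_k[z_0\bar f_k(x(z))]}{m_k}\le\mu_k .$$
So at a live $k$, the conditional expected loss of node $j$ during the stage is at most $N\tau(\mu_k+1/n)$.

*Step 3: summation.* Let $x^*$ attain the minimum in (1). Its loss during the stage is $N\tau F_k(1,x^*)$. By Theorem 1, the live stages of this copy contribute at most $N\tau(2/\eta+K/n)$ to the expected regret. The other stages contribute at most $N\tau K/n$.

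Add the four copies and the at most $7\tau$ remaining rounds. Since $K\le T/\tau$,
$$\mathbb E[\mathsf{Reg}(j,T)]=\mathcal O\Big(\frac{N\tau}\eta\Big)=\mathcal O\Big(\ell^{3/2}N\sqrt{D\tau T}+\ell^{7/2}D^{3/2}\sqrt{NT}\Big).$$
Now $\tau\le2\ell/(1-\rho)$, and $\ell$ is at most an absolute constant times $\ln(2dNT)$. Multiplying by $\Lambda$ restores the original units. $\square$

## C Proofs of Section 4

*Proof of Theorem 3.* The matrix (5) is symmetric and stochastic, and its diagonal entries are at least $1/2$. Hence $0\preceq A_t\preceq I$, so $\Omega\preceq A_t^2\preceq A_t$.

By symmetry among the nodes, $\mathbb EA_t=I-N\bar a(I-\Omega)$, where $\bar a=\mathbb E[A_t]_{12}$. It follows that $1-\rho^2\ge N\bar a$.

Given that the edge $\{1,2\}$ is present, each endpoint has expected degree $1+(N-2)p$. Bound the maximum of the two degrees by their sum, and apply Jensen's inequality. This gives $\bar a\ge p/(4(1+Np))$. Therefore
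$$1-\rho\ge\frac{1-\rho^2}2\ge\frac{Np}{8(1+Np)}\ge\frac{\min\{1,Np\}}{16}.$$
In particular $N^2/(1-\rho)\le16N(N+1/p)$, and the regret bound follows from Theorem 2. $\square$
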